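# On the Limits of Orienting Mixed Ordinal and Exponential Family Edges in Causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge between an ordered-logit node and a one-parameter exponential-family node can be oriented from the joint distribution when both nodes take at least three values. Mishra and Mitra (2026) proved this for two nodes, for one edge of a DAG whose other edges are already oriented, and for skeletons containing only such mixed edges. We determine the skeletons to which the guarantee extends. It fails already on three nodes: an explicit faithful distribution with canonical links is generated by two DAGs that disagree on every edge. No larger threshold on the sizes of the two endpoints repairs it, even when the exponential-family endpoint is an ordinary binomial regression. We then prove a matching positive result. When no node is binary, the guarantee holds for all mixed edges of a skeleton if and only if no triangle has exactly one ordinal node. Within a Markov equivalence class, it holds for a given mixed edge if and only if the endpoints have no common exponential-family neighbor.

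## 1 Introduction

Observational studies often record ordinal ratings together with counts and continuous measurements. Conditional independence determines a causal directed acyclic graph (DAG) on such variables only up to its Markov equivalence class (MEC). Any further orientation must come from the form of the conditional distributions.

Mishra and Mitra (2026) found such an asymmetry in linear parametric models (LPMs). Call an edge *mixed* if it joins an ordered-logit node to an exponential-family node, and suppose both endpoints take at least three values. Their Theorem 1 orients the edge in a two-node graph, at every parameter value and for every family. Their Theorem 4 rules out reversing it in a larger DAG while all other edges stay fixed. Their Theorem 5 rules out every competing orientation when all edges are mixed.

Their abstract summarizes these results as orienting each mixed edge of a given skeleton. For a skeleton that also joins nodes of the same type, that conclusion requires more than the theorems provide, because a competing DAG may reverse several edges at once. We show that the conclusion is false in general and find the exact condition under which it holds. The three theorems remain correct as stated. Our contributions are these:

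1. We give a three-node counterexample with integer cell weights, canonical links and a faithful distribution. On chains of such triangles, every estimator has worst-case expected orientation error at least $1/2$ at every sample size.
2. We show that larger thresholds on the endpoints do not help. Counterexamples exist for every number of categories and every binomial endpoint.
3. We characterize the mixed edges for which the guarantee holds within the MEC.
4. Without assuming faithfulness, we characterize the skeletons in which it holds for all mixed edges. This replaces the bipartite hypothesis of their Theorem 5 with a necessary and sufficient one.

### 1.1 Notation

A DAG $\mathcal G$ has undirected skeleton $\mathcal G_u$, and $\mathcal P_{\mathcal G}(i)$ is the parent set of node $i$. Each node of a skeleton is labeled ordinal or exponential-family. We use the same letter for a node and its variable. The logistic function is $\sigma(z)=(1+e^{-z})^{-1}$. The operator $\Delta_x$ takes the difference between two values of the argument $x$.

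### 1.2 Related Works

Mishra et al. (2026) treat the bivariate mixed edge for particular sufficient statistics, and Mishra and Mitra (2026) remove that restriction. Ni and Mallick (2022) treat ordinal pairs, and Bodik and Chavez-Demoulin (2025) treat exponential-family conditionals with general parameter maps. Ni (2026) surveys the area.

The usual passage from two nodes to many is due to Peters et al. (2014). It finds some edge on which two competing DAGs disagree and applies a bivariate theorem there, so it needs every edge to be identifiable. The closest analogues of our question concern models in which only some edges are. In linear models, edges at a node with non-Gaussian noise remain oriented (Hoyer et al., 2008). In partially linear Gaussian models, nonlinear edges remain oriented (Rothenhäusler et al., 2018). Both results assume faithfulness. Mixed edges behave differently, since they can be reversed even under faithfulness.

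Our constructions use the classical bilinear form of a law whose two conditionals are exponential families (Arnold and Strauss, 1991). Our positive results build on the curvature argument of Mishra and Mitra. The clique argument for Theorem 4 is in the spirit of the covered edges of Chickering (1995).

**Outline.** Section 2 recalls the model. Section 3 states the counterexamples and the characterizations. Section 4 tabulates the smallest example, and Section 5 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Ordinal-Exponential LPM

An LPM on $\mathcal G$ has a density, with respect to a fixed product measure, that factorizes into the conditionals of the nodes given their parents. A root has an arbitrary positive marginal. Any other node depends on its parents through a predictor $\lambda=\sum_j w_jx_j$ in which every parent has a nonzero weight.

An **ordinal node** takes values in $\{1,\dots,s\}$ and follows the ordered logit of McCullagh (1980),
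$$
L_\gamma(x\mid\lambda)=\sigma(\gamma_x-\lambda)-\sigma(\gamma_{x-1}-\lambda),\qquad -\infty=\gamma_0<\gamma_1<\dots<\gamma_s=+\infty .
$$
An **exponential-family node** has conditional density
$$
H(y)\exp\{\theta T(y)-a(\theta)\},\qquad \theta=\eta(\lambda),
$$
where $H>0$ on the support, $T$ is not constant, and the link $\eta$ is strictly monotone.

A *specification* fixes the support of each node and the triple $(H,T,\eta)$ of each exponential-family node. The weights, cutpoints and root marginals are the parameters. A node is *non-binary* if its law is not concentrated on two points, and a specification is non-binary if all its nodes are.

### 2.2 Two Properties of the Ordered Logit

Put $t=e^\lambda$ and $t_x=e^{\gamma_x}$, so that $t_0=0$. Then
$$
L_\gamma(x\mid\lambda)=\frac{t\,(t_x-t_{x-1})}{(t_{x-1}+t)(t_x+t)}\quad(x<s),\qquad L_\gamma(s\mid\lambda)=\frac{t}{t_{s-1}+t}.
$$
Let $R_x(\lambda)=\log L_\gamma(x+1\mid\lambda)-\log L_\gamma(x\mid\lambda)$. For positive constants $C_x$,
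$$
e^{R_x(\lambda)}=C_x\,\frac{t_{x-1}+t}{t_{x+1}+t}\quad(x\le s-2),\qquad e^{R_{s-1}(\lambda)}=C_{s-1}\,(t_{s-2}+t). \tag{1}
$$
Hence, for $s\ge3$, $R_1$ is strictly concave and $R_{s-1}$ is strictly convex. This is Lemma 2 of Mishra and Mitra (2026).

Differentiating at $\lambda=0$ gives the second property:
$$
\log\frac{L_\gamma(x\mid\lambda)}{L_\gamma(x\mid0)}=r_x\lambda+O(\lambda^2),\qquad r_x=\sigma(\gamma_{x-1})+\sigma(\gamma_x)-1, \tag{2}
$$
where $r_1<r_2<\dots<r_s$.

## 3 Identifiability

An analyst who is given only the skeleton must compare all of its acyclic orientations. This leads to the following notion.

**Definition 1 (Global Identifiability).** Fix a skeleton and a specification. An edge is **globally identifiable** if any two LPMs on acyclic orientations of the skeleton that generate the same distribution give the edge the same direction. It is **identifiable within the MEC** if this holds whenever the two orientations are Markov equivalent.

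In each counterexample below, the two LPMs have the same specification. Knowing the families and links therefore does not help.

### 3.1 The Three-Node Case

Let $X$ be ordinal, and let $Y$ and $Z$ be exponential-family nodes. Consider the two opposite orientations of the triangle,
$$
\mathcal G_1:\ Y\to X\to Z,\ \ Y\to Z,\qquad\qquad \mathcal G_2:\ Z\to X\to Y,\ \ Z\to Y .
$$

**Theorem 1.** Let $x\in\{1,2,3\}$ and $y,z\in\{-1,0,1\}$. Put $(c_1,c_2,c_3)=(1,60,1)$ and $(h_{-1},h_0,h_1)=(4,37,4)$, and define
$$
p(x,y,z)\ \propto\ c_x\,h_y\,h_z\,4^{(x-2)(y+z)+yz}. \tag{3}
$$
Give $Y$ and $Z$ the base measure $H(y)=h_y16^{-y}$, the statistic $T(y)=y$ and the identity link. Then **$p$ is generated by an LPM on $\mathcal G_1$ and by an LPM on $\mathcal G_2$, and is faithful to both.**

*Proof.* See Appendix A.1.

Both mixed edges satisfy the hypotheses of Theorem 4 of Mishra and Mitra, so neither can be reversed alone. They can nevertheless be reversed together with the third edge. The next result shows that raising either threshold separately does not prevent this.

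**Theorem 2.** Let $s,m\ge3$ with $\min(s,m)=3$. There is a specification in which $X$ has $s$ categories, $Y$ and $Z$ have $m$ support points each, and the links are smooth, such that **some distribution is generated by LPMs on both $\mathcal G_1$ and $\mathcal G_2$.**

*Proof.* See Appendix A.2.

A closed-form example covers every $s$ with continuous supports if the natural parameter need not be a function of a linear predictor.

**Proposition 1.** Allow a natural parameter to be any function that is strictly monotone in each parent. Then for every $s\ge3$, **some distribution with $Y$ and $Z$ supported on an interval is generated on both $\mathcal G_1$ and $\mathcal G_2$.**

*Proof.* See Appendix A.3.

### 3.2 Non-Identifiability in Larger Graphs

We return to LPMs. In a larger graph, both endpoints can be as large as desired, and the exponential-family endpoint can be a standard regression model.

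**Theorem 3.** Let $X$ be ordinal with $s\ge3$ categories. Let $Y$ have support $\{0,\dots,n\}$ with $n\ge2$, any positive base measure, statistic $T(y)=y$ and the identity link. There are Bernoulli nodes $Z_1,\dots,Z_n$ with smooth increasing links such that **some distribution is generated by LPMs on both of the complete DAGs with orders**
$$
(Y,X,Z_1,\dots,Z_n)\qquad\text{and}\qquad(X,Z_1,\dots,Z_n,Y).
$$

*Proof.* See Appendix A.4.

Taking $H(y)=\binom ny$ makes $Y$ a binomial logistic regression. Thus no condition on the sizes of the two endpoints implies global identifiability.

The failure can also affect an entire connected graph. Following Mishra and Mitra, let $\rho(\widehat{\mathcal G},\mathcal G)$ be the fraction of skeleton edges that an estimate $\widehat{\mathcal G}$ orients incorrectly.

**Corollary 1.** For each $k\ge1$ there is a connected skeleton on $2k+1$ three-valued nodes, with degrees at most four and canonical links, on which **every estimator has worst-case error $\mathbb E\rho\ge1/2$ at every sample size.** The same holds if only mixed edges are counted.

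*Proof.* See Appendix A.5.

A uniformly random ordering of the nodes attains $1/2$, so the bound is exact.

### 3.3 Multivariate Identifiability

We now show that, for non-binary specifications, the triangle of Section 3.1 is the only obstruction. Three comparisons are needed. For functions of $(x,y)$, write $f\simeq g$ if $f-g$ is a function of $x$ plus a function of $y$.

**Lemma 1.** Let $x$ and $x'$ be ordinal with at least three categories each. Let $y$ range over at least three real numbers, and let $u,u',v,v'$ be nonzero.

(a) There are no function $T$ and strictly monotone $\theta$ with $\log L_\gamma(x\mid vy)\simeq\theta(x)T(y)$.

(b) If $\log L_\gamma(x\mid vy)\simeq\log L_{\gamma'}(x\mid v'y)$, then $v=v'$ and $\gamma=\gamma'$.

(c) The triple differences $\Delta_x\Delta_{x'}\Delta_y$ of $\log L_\gamma(x\mid ux'+vy)$ and of $\log L_{\gamma'}(x'\mid u'x+v'y)$ are not identically equal.

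*Proof.* See Appendix A.6.

Part (a) is the bivariate theorem of Mishra and Mitra. Parts (b) and (c) handle triangles with two ordinal nodes.

**Theorem 4.** Fix a skeleton and a mixed edge $X-Y$. **The edge is identifiable within the MEC for every non-binary specification if and only if $X$ and $Y$ have no common exponential-family neighbor.**

*Proof.* See Appendix A.7.

This theorem covers every competitor when the distribution is faithful to the true DAG. To see this, let $i-j-k$ be a path with $i$ and $k$ nonadjacent. A set that d-separates $i$ and $k$ in the competitor also does so in the true DAG. In each graph, the set contains $j$ exactly when $j$ is not a collider on the path. The two DAGs therefore have the same v-structures and are Markov equivalent.

The last result needs neither faithfulness nor Markov equivalence.

**Theorem 5.** Let $Y$ be an exponential-family node with an ordinal neighbor $X$. Let $\mathcal N$ be the connected component of $X$ in the subgraph induced by the neighbors of $Y$. If all nodes of $\mathcal N$ are ordinal and all nodes of $\mathcal N\cup\{Y\}$ are non-binary, then $X-Y$ is globally identifiable.

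Consequently, **all mixed edges of a skeleton are globally identifiable for every non-binary specification if and only if no triangle of the skeleton has exactly one ordinal node.**

*Proof.* See Appendix A.8.

A skeleton with only mixed edges has no triangles, so this includes Theorem 5 of Mishra and Mitra. It also covers every skeleton with no edge between exponential-family nodes, however densely the ordinal nodes are joined. If $X-Y$ lies in no triangle, then $\mathcal N=\{X\}$ and the other nodes may even be binary.

The positive parts of Theorems 4 and 5 still hold if the two models use different $(H,T,\eta)$ or the wider parameter maps of Proposition 1. The proofs are unchanged.

## 4 Numerical Example and Discussion

The distribution (3) can be checked by hand. Each cell below lists the weights for $z=-1,0,1$. The 27 weights sum to $133146$.

| | $x=1$ | $x=2$ | $x=3$ |
|---|---|---|---|
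| $y=-1$ | 1024, 592, 4 | 3840, 8880, 240 | 4, 37, 4 |
| $y=0$ | 592, 1369, 37 | 8880, 82140, 8880 | 37, 1369, 592 |
| $y=1$ | 4, 37, 4 | 240, 8880, 3840 | 4, 592, 1024 |

Both $Y$ and $Z$ have marginal $(125,888,125)/1138$. The two explanations of this table make different causal predictions. Under $\mathcal G_1$, setting $X=3$ leaves the probability of $Y=1$ at $125/1138\approx0.11$. Under $\mathcal G_2$, the same intervention raises it to
$$
\frac1{1138}\left(125\cdot\frac4{45}+888\cdot\frac{592}{1998}+125\cdot\frac{1024}{1620}\right)\approx0.31 .
$$

No sequence of single-edge reversals leads from $\mathcal G_1$ to $\mathcal G_2$ through LPMs generating $p$, because some step would reverse a mixed edge alone. Testing one reversal at a time therefore cannot certify the direction of a mixed edge.

## 5 Conclusions

For non-binary nodes, the guarantee that mixed edges are oriented for every family and every parameter value holds exactly on skeletons with no triangle of one ordinal and two exponential-family nodes.

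The counterexamples use specially chosen parameters, and we do not claim that identifiability fails generically. The links in Theorem 2 and the Bernoulli links in Theorem 3 are constructed for the purpose, whereas those in Theorem 1 are canonical. Three questions remain open:

- Does the edgewise criterion of Theorem 4 hold without Markov equivalence?
- Is a triangle of an LPM identifiable once all three of its nodes take sufficiently many values?
- Which particular families, such as the Gaussian or the Poisson, exclude reversible triangles?

## Appendix A. Proofs

The constructions use two elementary facts.

- **Symmetry.** If $p(x,y,z)=p(x,z,y)$, the nodes $Y$ and $Z$ have the same specification, and $p$ is generated on $\mathcal G_1$, then $p$ is also generated on $\mathcal G_2$.
- **Interpolation.** A strictly increasing function on a finite subset of $\mathbb R$ extends to a smooth strictly increasing function on $\mathbb R$. So a link exists whenever finitely many natural parameters are ordered in the same way as their predictors.

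In a lexicographic order, the first coordinate is the most significant.

### A.1 Proof of Theorem 1

From (3),
$$
p(z\mid x,y)\propto H(z)\exp\{(x\log4+y\log4)\,z\},
$$
which is the required conditional with both weights equal to $\log 4$.

The sum $\sum_z h_z4^{kz}$ equals $45$, $54$ and $405/4$ for $|k|=0,1,2$. Summing (3) over $z$, with $k=x-2+y$, gives the following conditionals.

| $y$ | $p(\cdot\mid y)\propto$ | odds of $X\le1$ | odds of $X\le2$ |
|---|---|---|---|
| $-1$ | $(36,288,1)$ | $36/289$ | $324$ |
| $0$ | $(1,50,1)$ | $1/51$ | $51$ |
| $1$ | $(1,288,36)$ | $1/324$ | $289/36$ |

Each unit increase in $y$ multiplies both odds by $17/108$. Hence $p(x\mid y)=L_\gamma(x\mid vy)$ with $v=\log(108/17)$ and $\gamma_2=-\gamma_1=\log51$. The root $Y$ has a positive marginal, so $p$ is generated on $\mathcal G_1$. By symmetry it is generated on $\mathcal G_2$.

For faithfulness, each pair is dependent given the third variable, because the exponent in (3) contains the product of that pair. Marginally, $X$ depends on $Y$ since $v\neq0$, and on $Z$ by symmetry. Finally, $Z=1$ and $Z=-1$ are equally likely, but $(Y,Z)=(1,1)$ and $(1,-1)$ have weights $4868$ and $248$. Thus $Y$ and $Z$ are dependent. ∎

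### A.2 Proof of Theorem 2

**The case $m=3$.** Take support $\{-1,0,1\}$, $H=1$ and $T(y)=y$, so that $a(\theta)=\log(1+2\cosh\theta)$. Fix any cutpoints $\gamma$. Define $\Phi:\mathbb R^3\to\mathbb R^3$ by
$$
\Phi_y(c,\beta,\alpha)=\log\sum_z e^{c+\beta(y+z)+\alpha yz}=c+\beta y+a(\beta+\alpha y),\qquad y\in\{-1,0,1\}.
$$
Let $\kappa=a'(1)>0$. At $(0,0,1)$ the three partial derivatives are the functions $1$, $(1+\kappa)y$ and $\kappa y^2$, which are linearly independent. By the inverse function theorem, for small $v>0$ and each $x$ we can solve
$$
\Phi_y(c_x,\beta_x,\alpha_x)=\Phi_y(0,0,1)+\log\frac{L_\gamma(x\mid vy)}{L_\gamma(x\mid0)}\qquad\text{for all }y .
$$
By (2), $\beta_x=vr_x/(1+\kappa)+O(v^2)$ and $\alpha_x=1+O(v^2)$. Set
$$
p(x,y,z)\propto L_\gamma(x\mid0)\exp\{c_x+\beta_x(y+z)+\alpha_xyz\}.
$$
Summing over $z$ gives $p(x,y)\propto e^{a(y)}L_\gamma(x\mid vy)$, so $X$ given $Y$ is an ordered logit.

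The natural parameter of $Z$ given $(x,y)$ is $y+vr_x/(1+\kappa)+O(v^2)$. For small $v$ it increases strictly in the lexicographic order of $(y,x)$. So does the predictor $sy+x$. Interpolation and symmetry finish this case.

**The case $s=3$.** Index the support by $1,\dots,m$; the numerical values are chosen below. For $\varepsilon>0$ and $h\in(0,\infty)^m$, set
$$
p(x,i,j)\propto\varepsilon^{|x-2|}\,h_ih_j\,\varepsilon^{(i-j)^2}\,2^{(x-2)(i+j)} .
$$
The law of $X$ given $i$ is proportional to $(\varepsilon A_i^-,\,1,\,\varepsilon A_i^+)$, where
$$
A_i^\pm=4^{\pm i}\;\frac{\sum_jh_j\varepsilon^{(i-j)^2}2^{\pm(j-i)}}{\sum_jh_j\varepsilon^{(i-j)^2}} .
$$
The odds of $X\le2$ divided by the odds of $X\le1$ equal
$$
\frac{(1+\varepsilon A_i^-)(1+\varepsilon A_i^+)}{\varepsilon^2A_i^-A_i^+}=1+\frac{1-\varepsilon E_i}{\varepsilon^2},\qquad E_i=\frac1\varepsilon\Big(1-\frac1{A_i^-A_i^+}\Big)-\frac1{A_i^-}-\frac1{A_i^+}. \tag{4}
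$$
We choose $h$ so that this ratio does not depend on $i$.

With $h_0=h_{m+1}=0$, expansion gives
$$
A_i^-A_i^+=1+\varepsilon\,\frac{h_{i-1}+h_{i+1}}{2h_i}+O(\varepsilon^2).
$$
Thus $E_i(h,\varepsilon)$ extends analytically to $\varepsilon=0$, and $h_iE_i(h,0)=(Jh)_i$. Here $J$ is the symmetric tridiagonal matrix with diagonal entries $-4^i-4^{-i}$ and adjacent entries $1/2$. Perron–Frobenius, applied after adding a multiple of the identity, gives a simple eigenvalue $\mu^*$ of $J$ with a positive unit eigenvector $h^*$.

Consider the system
$$
h_iE_i(h,\varepsilon)=\mu h_i\quad(1\le i\le m),\qquad \|h\|^2=1 .
$$
Its linearization in $(h,\mu)$ at $(h^*,\mu^*)$ and $\varepsilon=0$ is $(J-\mu^*I)\dot h=\dot\mu h^*$ with $\langle h^*,\dot h\rangle=0$. Pairing the first equation with $h^*$ gives $\dot\mu=0$, and simplicity then gives $\dot h=0$. By the implicit function theorem, the system has a solution with $h$ near $h^*$ for every small $\varepsilon>0$. For this solution the ratio (4) is a constant $K$, and its left side shows that $K>1$.

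Define the support points by
$$
y_i=\log\frac{1+\varepsilon A_i^+}{\varepsilon A_i^-}=\log\frac1\varepsilon+i\log4+O(\varepsilon).
$$
They increase with $i$ for small $\varepsilon$. By construction, $X$ given $Y$ is an ordered logit with weight $1$ and cutpoints $0$ and $\log K$.

Finally, put $T(y_j)=j$ and $H(y_j)=h_j\varepsilon^{j^2}$. The natural parameter of $Z$ given $(x,y_i)$ is $2i\log(1/\varepsilon)+(x-2)\log2$. For $\varepsilon<1/2$ it increases strictly in the lexicographic order of $(i,x)$. So does $y_i+wx$ for small $w>0$. Interpolation and symmetry finish the proof. ∎

### A.3 Proof of Proposition 1

Let $h(u)=e^{-u/2}-e^{-u}$ for $u>0$, and give $(X,U,V)$ the symmetric density
$$
p(x,u,v)\propto2^{-x}h(u)h(v)\exp(-2^{-x}uv),\qquad 1\le x\le s,\quad u,v>0 .
$$
Integrating over $v$ gives
$$
p(x,u)\propto h(u)\Big(\frac1{u+2^{x-1}}-\frac1{u+2^x}\Big),
$$
which is integrable. Sums over $x$ telescope, so for $1\le x<s$,
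$$
\frac{\Pr(X\le x\mid u)}{\Pr(X>x\mid u)}=\frac{2^x-1}{2^s-2^x}\cdot\frac{u+2^s}{u+1}.
$$
Let $\varphi(u)=\log\{(u+1)/(u+2^s)\}$, an increasing bijection from $(0,\infty)$ onto $(-s\log2,0)$. Put $Y=\varphi(U)$, $Z=\varphi(V)$ and $T=\varphi^{-1}$.

Then $X$ given $Y$ is an ordered logit with weight $1$. The conditional of $Z$ is an exponential family whose base measure is the image of $h(v)\,dv$ and whose statistic is $T$. Its natural parameter $-2^{-x}T(y)$ is strictly monotone in each parent. Symmetry finishes the proof. ∎

### A.4 Proof of Theorem 3

We first fix a large constant $u$ and then take $v>0$ small. Implied constants may depend on everything except $v$. Fix any cutpoints $\gamma$.

**Step 1: a basis.** For $1\le j\le n$, put $\delta_j^0=u(j-\tfrac12)$ and $\sigma_j(y)=\sigma(\delta_j^0-uy)$. As $u\to\infty$, $\sigma_j(y)\to\mathbf 1\{y<j\}$. These indicators and the constant function form a basis of the functions on $\{0,\dots,n\}$, and $-y=-n+\sum_j\mathbf 1\{y<j\}$. Hence we may fix $u$ so large that $1,\sigma_1,\dots,\sigma_n$ is a basis and
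$$
-y=\kappa_0+\sum_{j=1}^n\kappa_j\sigma_j(y)\ \text{ with }\kappa_1,\dots,\kappa_n>0,\qquad e^{-u}<\frac{H(0)}{\sum_yH(y)} . \tag{5}
$$

**Step 2: the distribution.** For $z\in\{0,1\}^n$, write $|z|=\sum_jz_j$. Define
$$
\Phi_y(c,\delta;\varepsilon)=c+\log\sum_z\exp\Big\{\sum_j(\delta_j-uy)z_j+\varepsilon|z|^2\Big\},\qquad 0\le y\le n .
$$
At $(0,\delta^0;0)$, the partial derivatives in $(c,\delta)$ are the basis of Step 1. By the implicit function theorem, for small $v$ and each $x$ we can solve
$$
\Phi_y\big(c_x,\delta(x);v^2\big)=\Phi_y(0,\delta^0;0)-v^2xy+\log\frac{L_\gamma(x\mid-vy)}{L_\gamma(x\mid0)}\qquad\text{for all }y .
$$
By (2) and (5),
$$
\delta_j(x)=\delta_j^0+v\,r_x\kappa_j+O(v^2). \tag{6}
$$
Set
$$
p(x,y,z)\propto L_\gamma(x\mid0)\,H(y)\exp\Big\{c_x+v^2xy+\sum_j(\delta_j(x)-uy)z_j+v^2|z|^2\Big\}.
$$
Summing over $z$ shows that $p(x\mid y)=L_\gamma(x\mid-vy)$, as the first order requires. The law of $Y$ given $(x,z)$ has natural parameter $v^2x-u\sum_jz_j$, as the second order requires. Both roots have positive marginals. It remains to find, for each $Z_j$, one link that serves both orders.

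**Step 3: the conditional of $Z_j$ in the first order.** In either order, the conditional of $Z_j$ depends on $z_1,\dots,z_{j-1}$ only through their sum $\ell\in\{0,\dots,j-1\}$. Summing out $z_{j+1},\dots,z_n$, its log-odds in the first order are
$$
A(x,y,\ell)=\delta_j(x)-uy+v^2\Big(2\ell+1+2\sum_{i>j}\sigma_i(y)\Big)+O(v^3).
$$
By (6), a unit step in $-y$, $x$ or $\ell$ increases $A$ by an amount of order $1$, $v$ or $v^2$, respectively. So for small $v$, $A$ increases strictly in the lexicographic order of $(-y,x,\ell)$.

**Step 4: the conditional of $Z_j$ in the second order.** Summing out $y$ as well, the log-odds are $B(x,\ell)=\psi_\ell(\delta(x))+O(v^2)$, where
$$
\psi_\ell(\delta)=\delta_j+\log\mathbb E_\nu e^{-uY},\qquad \nu(y)\propto H(y)\,e^{-u\ell y}\prod_{i>j}\big(1+e^{\delta_i-uy}\big).
$$
Three facts hold at $\delta=\delta^0$.

- The ratio $\nu/H$ is nonincreasing, so $\nu(0)>e^{-u}$ by (5). Hence $\delta_j^0-u<\psi_\ell<\delta_j^0$.
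- We have $\psi_{\ell+1}-\psi_\ell=\log\{\mathbb E_\nu e^{-2uY}/(\mathbb E_\nu e^{-uY})^2\}>0$.
- The derivative $\partial\psi_\ell/\partial\delta_i$ is $0$ for $i<j$ and $1$ for $i=j$. For $i>j$ it is $\operatorname{Cov}_\nu(e^{-uY},\sigma_i(Y))/\mathbb E_\nu e^{-uY}$, which is nonnegative because both functions decrease.

The third fact and (6) give $B(x,\ell)=\psi_\ell(\delta^0)+v\,r_xb_\ell+O(v^2)$ with $b_\ell\ge\kappa_j>0$. By the second fact, for small $v$, $B$ increases strictly in the lexicographic order of $(\ell,x)$. By the first, every value of $B$ lies above all values of $A$ with $y\ge1$ and below all those with $y=0$.

**Step 5: a common link.** In the two orders, use the predictors
$$
\lambda_A=-(s+1)y+x+\frac\ell n,\qquad \lambda_B=\frac1n\Big(\ell+\frac x{s+1}\Big).
$$
Both are linear in the parents, with nonzero weights. They increase strictly in the same lexicographic orders as $A$ and $B$. Moreover, $0<\lambda_B<1$, while $\lambda_A<0$ for $y\ge1$ and $\lambda_A\ge1$ for $y=0$.

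Thus $\lambda_A\mapsto A$ and $\lambda_B\mapsto B$ together define a strictly increasing function on a finite set. Interpolation gives the link of $Z_j$. One sufficiently small $v$ works for all $j$. ∎

### A.5 Proof of Corollary 1

Take exponential-family nodes $Y_0,\dots,Y_k$ and ordinal nodes $X_1,\dots,X_k$, with a triangle on each set $\{Y_{i-1},X_i,Y_i\}$. Let $p$ be the law (3), and let $\pi$ be the common marginal of $Y$ and $Z$. Consider
$$
\prod_{i=1}^kp(x_i,y_{i-1},y_i)\Big/\prod_{i=1}^{k-1}\pi(y_i).
$$
By Theorem 1, this law is generated from the root $Y_0$ by successive copies of $\mathcal G_1$. It is also generated from the root $Y_k$ by successive copies of $\mathcal G_2$.

The two DAGs disagree on every edge, so the error rates of any orientation against them sum to one. The data have the same law in both cases, so one of the two expected error rates is at least $1/2$. The same argument applies to the mixed edges alone. ∎

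### A.6 Proof of Lemma 1

(a) We recall the argument of Mishra and Mitra. Differencing in $x$ would give $R_1(vy)=\alpha T(y)+c$ and $R_{s-1}(vy)=\alpha'T(y)+c'$, with $\alpha\alpha'>0$. Then $\alpha'R_1(vy)-\alpha R_{s-1}(vy)$ takes the same value at three points. By Section 2.2 it is strictly concave or strictly convex, a contradiction.

(b) Let $R'_x$ and $t'_x$ denote the quantities in (1) for the cutpoints $\gamma'$. Each difference $R_x(vy)-R'_x(v'y)$ takes the same value at three points. Taking $x=s-1$ and applying Rolle's theorem, the equation
$$
\frac{v}{1+t_{s-2}e^{-vy}}=\frac{v'}{1+t'_{s-2}e^{-v'y}}
$$
has two real solutions. So $v$ and $v'$ have the same sign. After reflecting $y$ and exchanging the models if necessary, assume $0<v\le v'$. The equation becomes
$$
\Big(\frac1v-\frac1{v'}\Big)e^{v'y}+\frac{t_{s-2}}v\,e^{(v'-v)y}=\frac{t'_{s-2}}{v'} .
$$
If $v<v'$, the left side is strictly increasing and there is at most one solution. Hence $v=v'$.

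By (1), $e^{R_x}$ and a constant multiple of $e^{R'_x}$ are now nonconstant Möbius functions of $t=e^{vy}$ that agree at three points. They are therefore identical. Their zeros determine $t_1,\dots,t_{s-2}$, and the pole for $x=s-2$ determines $t_{s-1}$. Thus $\gamma=\gamma'$.

(c) Fix two values $y_1<y_2$, and difference $x'$ from $1$ to $2$. For the first function, differencing $x$ from $1$ to $2$ gives a mixed second difference of the strictly concave $R_1$. It has the sign of $-uv$. Differencing $x$ from $s-1$ to $s$ gives one of the strictly convex $R_{s-1}$, with the sign of $uv$.

For the second function, both quantities are mixed second differences of the strictly concave $R'_1$, so both have the sign of $-u'v'$. The two sign patterns are incompatible. ∎

### A.7 Proof of Theorem 4

In this proof and the next, $f_i$ and $f'_i$ are the log-conditionals of node $i$ in two LPMs, on $\mathcal G$ and $\mathcal G'$, that have the same law. The contribution of any fixed parent is absorbed into the cutpoints or the link.

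Identities between densities hold almost everywhere. We vary only $y$ and finitely many ordinal coordinates. By Fubini's theorem, the other coordinates can be fixed so that the identity holds for all values of these ordinal coordinates and at least three values of $y$.

**Necessity.** Let $Z$ be a common exponential-family neighbor of $X$ and $Y$. Order this triangle first, as in $\mathcal G_1$ or $\mathcal G_2$, and follow it with the remaining nodes in one fixed order. Give the triangle the law (3). Give every other node three values and the same LPM conditional in both models.

The two laws agree. Every v-structure has its collider outside the triangle, where the parent sets agree. So the two DAGs are Markov equivalent, and they orient $X-Y$ differently.

**Sufficiency.** Let $Y$ be the exponential-family endpoint. Suppose that $\mathcal G$ and $\mathcal G'$ are Markov equivalent and disagree on $X-Y$. Consider the cliques that contain $X$ and $Y$ and have different last nodes in $\mathcal G$ and $\mathcal G'$. The clique $\{X,Y\}$ is one. Let $K$ be maximal among them, with last node $i$ in $\mathcal G$ and $j$ in $\mathcal G'$. We claim that
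$$
\mathcal P_{\mathcal G}(i)\cup\{i\}=\mathcal P_{\mathcal G'}(j)\cup\{j\}. \tag{7}
$$
Both sides contain $K$. Let $k\in\mathcal P_{\mathcal G}(i)\setminus K$. Then $k$ is adjacent to $j$, since otherwise $j\to i\leftarrow k$ would be a v-structure of $\mathcal G$ only.

Suppose that $j\to k$ in $\mathcal G'$. Then $i\to k$ in $\mathcal G'$ by acyclicity. Every $l\in K\setminus\{i\}$ must be adjacent to $k$, since otherwise $l\to i\leftarrow k$ would be a v-structure of $\mathcal G$ only. So $K\cup\{k\}$ is a clique whose last nodes are $i$ and $k$, contrary to maximality. Hence $k\in\mathcal P_{\mathcal G'}(j)$. The opposite inclusion is symmetric, which proves (7).

Call the set in (7) $F$. Its marginal density has two factorizations, so
$$
\log p(x_{F\setminus\{i\}})+f_i=\log p(x_{F\setminus\{j\}})+f'_j .
$$
Therefore $f_i\simeq f'_j$ as functions of $(x_i,x_j)$ when the other coordinates are fixed. By hypothesis, $Y$ is the only exponential-family node of $K$. If $Y\in\{i,j\}$, this contradicts Lemma 1(a). Otherwise $i$ and $j$ are ordinal, and $Y$ is a parent of $i$ in $\mathcal G$ and of $j$ in $\mathcal G'$. Applying $\Delta_{x_i}\Delta_{x_j}\Delta_y$ then contradicts Lemma 1(c). ∎

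### A.8 Proof of Theorem 5

Fix all coordinates outside $\mathcal N\cup\{Y\}$. Let $C$ and $C'$ be the sets of children of $Y$ that lie in $\mathcal N$, in $\mathcal G$ and $\mathcal G'$ respectively. We show that $C=C'$.

A child of $Y$ with a parent in $\mathcal N$ belongs to $\mathcal N$. So the only factors that can involve both $y$ and $x_{\mathcal N}$ are those of $Y$ and of its children in $\mathcal N$. Let $D$ be the set of $i\in C\cap C'$ for which $f_i=f'_i$ as functions of $(y,x_{\mathcal N})$. Canceling these terms gives
$$
f_Y+\sum_{i\in C\setminus D}f_i=f'_Y+\sum_{i\in C'\setminus D}f'_i+A(x_{\mathcal N})+B(y) \tag{8}
$$
for some functions $A$ and $B$.

Suppose that $C\setminus D$ is nonempty. Let $i$ be its last member in a topological order of $\mathcal G$. Then $f_i$ is the only term on the left of (8) that involves $x_i$. There are three cases.

**Case 1: in $\mathcal G'$, node $i$ has a child in $C'\setminus D$.** Let $j$ be the last such child in a topological order of $\mathcal G'$. If $i\to j$ in $\mathcal G$, then $Y\to i\to j$ forces $Y\to j$. This would put $j$ in $C\setminus D$ after $i$. Hence $j\to i$ in $\mathcal G$.

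Among the primed terms of (8), only $f'_j$ involves both $x_i$ and $x_j$. Indeed, $f'_Y$ and $f'_i$ do not involve $x_j$, and any other such term would belong to a child of $i$ later than $j$. Applying $\Delta_{x_i}\Delta_{x_j}\Delta_y$ to (8) therefore equates the triple differences of $f_i$ and $f'_j$. This contradicts Lemma 1(c).

**Case 2: there is no such child, and $i\notin C'$.** Then $i\to Y$ in $\mathcal G'$, and $f'_Y$ is the only primed term that involves $x_i$. So $f_i\simeq f'_Y$ as functions of $(x_i,y)$, which contradicts Lemma 1(a).

**Case 3: there is no such child, and $i\in C'$.** Now $f'_i$ is the only primed term that involves $x_i$. So $f_i\simeq f'_i$ in $(x_i,y)$, for every value of the other coordinates of $\mathcal N$. Lemma 1(b) gives $f_i=f'_i$, which contradicts $i\notin D$.

Thus $C=D$, and $C'=D$ by symmetry. In particular, both DAGs give $X-Y$ the same direction.

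If no triangle has exactly one ordinal node, then no ordinal neighbor of $Y$ is adjacent to an exponential-family neighbor of $Y$. The first assertion then applies to every mixed edge. If such a triangle exists, the necessity part of Appendix A.7 gives a mixed edge that is not globally identifiable. ∎

## References

- B. C. Arnold and D. J. Strauss (1991). Bivariate distributions with conditionals in prescribed exponential families. *Journal of the Royal Statistical Society, Series B*, 53.
- J. Bodik and V. Chavez-Demoulin (2025). Identifiability of causal graphs under non-additive conditionally parametric causal models. *Journal of Machine Learning Research*, 26.
- D. M. Chickering (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- P. O. Hoyer, A. Hyvärinen, R. Scheines, P. Spirtes, J. Ramsey, G. Lacerda and S. Shimizu (2008). Causal discovery of linear acyclic models with arbitrary distributions. *UAI*.
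- P. McCullagh (1980). Regression models for ordinal data. *Journal of the Royal Statistical Society, Series B*, 42.
- S. Mishra and U. Mitra (2026). On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942.
- S. Mishra, Y. Wang, C. K. Johnson and U. Mitra (2026). Epidemiological causal graph identification: Challenges, identifiability and algorithms. arXiv:2609.20676.
- Y. Ni (2026). Causal discovery beyond conditional independence: Identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.
- Y. Ni and B. Mallick (2022). Ordinal causal discovery. *UAI*.
- J. Peters, J. M. Mooij, D. Janzing and B. Schölkopf (2014). Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15.
- D. Rothenhäusler, J. Ernest and P. Bühlmann (2018). Causal inference in partially linear structural equation models. *Annals of Statistics*, 46.
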